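# ROOT-n INFERENCE UNDER A RANK CONDITION IN PARTIALLY LINEAR ADDITIVE MODELS WITH UNKNOWN NONCLASSICAL MEASUREMENT ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider a partially linear model with at least two additive components. Every predictor is recorded once, with error, and no error distribution or error variance is known. The errors in the additive part may be nonclassical. We assume smooth model functions, an independent regression error, conditionally independent measurements, and ordinary smooth errors of arbitrary unknown order. Under an explicit rank condition, which calls for interactions in the regression of the linear predictors on the additive ones, we construct a $\sqrt n$-consistent estimator of the parametric part and asymptotically exact confidence regions. This holds if the linear predictors follow a regular location model, or if their conditional means are linearly independent modulo a certain subspace of infinite codimension. For monotone components, a nondegenerate design and sufficiently regular errors, the rank condition is also necessary for locally uniform $\sqrt n$-consistency when the law of the linear predictors is left unrestricted. For some structured designs, conditional mean restrictions can replace independence of the regression error.

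*Key words and phrases:* Errors in variables, least favorable direction, nonclassical measurement error, rate of convergence, smooth backfitting, unbiased scoring.

## 1. Introduction

A correction for measurement error usually starts from a description of the error. Its distribution is taken as known (Stefanski and Carroll (1990)), or is learned from replicates (Delaigle, Hall and Meister (2008)) or from an instrument (Hu and Schennach (2008)). Often none of these is available. We ask whether the additive structure of a regression can take their place, and whether the parametric rate survives.

The model is
$$Y=\theta^\top X+m(Z)+\varepsilon,\qquad m(z)=m_1(z_1)+\cdots+m_d(z_d), \tag{1.1}$$
where $X\in\mathbb R^q$, $Z$ has a density $p$ on $[0,1]^d$, and $d\ge2$. The intercept is absorbed in $\varepsilon$. We observe $n$ independent copies of $(Y,X^*,Z^*)$. Here $X^*=X+U$, and $Z_j^*$ is drawn from a conditional law $\pi_j(\cdot\,|Z_j)$. The $\pi_j$ and the law of $(\varepsilon,U)$ are unknown.

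Liang, Härdle and Carroll (1999) and Zhu and Cui (2003) studied errors-in-variables versions of (1.1) with $d=1$. Lee, Han and Park (2018) treated general $d$, using the kernel of Han and Park (2018). They assumed that $\mathrm{var}(U)$ is known, and that $Z^*_j=Z_j+V_j$ for an independent error $V_j$ whose known characteristic function decays like $|t|^{-\beta}$. They obtained the rate $n^{-1/2}$ for $\beta<1/2$, and $n^{-1/(1+2\beta)}$ up to logarithms otherwise.

Our starting point is a pair of identities for $\theta$ in their introduction. Let $g(z)=\mathrm E(X|Z=z)$, and let $\eta$ be its projection in $L^2(p)$ onto the space $\mathcal H$ of additive functions. One identity partials out $g$ and the other partials out $\eta$. Their difference yields
$$\mathrm E\big[\{g(Z)-\eta(Z)\}(Y-\theta^\top X^*)\big]=0, \tag{1.2}$$
in which $\mathrm{var}(U)$ plays no part. The interactions in $g$ thus act as instruments. They are functions of the unobserved $Z$, however, and there is no known error law to deconvolve with.

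We show that (1.2) has a usable counterpart when the $\pi_j$ are unknown. The result is easiest to state when no $m_j'$ vanishes. Put
$$\omega_j(z)=\frac{\partial_j\log p(z)}{m_j'(z_j)},\qquad \mathbf D_1=\mathrm E\{g(Z)-\bar\eta(Z)\}\{g(Z)-\bar\eta(Z)\}^\top, \tag{1.3}$$
where $\bar\eta$ is the projection of $g$ onto $\mathcal H+\mathrm{span}(\omega_1,\dots,\omega_d)$. Call the design *nondegenerate* if the $\omega_j$ are linearly independent modulo $\mathcal H$.

Suppose that the model functions are smooth, the errors satisfy the independence and ordinary smoothness conditions of Section 4, and $X$ given $Z$ follows a regular location model. If the design is nondegenerate and $\mathbf D_1$ is positive definite, then $\theta$ is estimable at the rate $n^{-1/2}$ whatever the orders of smoothness of the errors, with valid Wald regions (Theorem 1). If $\mathbf D_1$ is singular and the errors are sufficiently regular, no estimator attains this rate locally uniformly in the model that leaves the law of $X^*$ unrestricted (Theorem 2). In this sense, ignorance of the measurement mechanism costs exactly $d$ directions in the space of interactions.

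Theorem 1 also covers nonmonotone components, under a corresponding rank condition, and general laws of $X$ when $g$ avoids a thin exceptional set. Theorem 3 treats some structured designs under mean restrictions only.

Several earlier papers do without side information. For classical errors, see Reiersøl (1950), Schennach and Hu (2013), Delaigle and Hall (2016), and Gassiat, Le Corff and Lehéricy (2022). For a single regressor with nonclassical error and a monotone regression, Chen, Hu and Lewbel (2009) obtained identification and $\sqrt n$-inference in the discrete case, and Hu, Schennach and Shiu (2022) obtained identification in the continuous case. Closest in spirit are Ben-Moshe, D'Haultfœuille and Lewbel (2017). They used additivity to turn correctly measured covariates into instruments for a mismeasured one, and proved $\sqrt n$-normality for one of their estimators. The use of a nonlinear first stage in place of an excluded instrument is also known; see Tsyawo (2023). We know of no earlier $\sqrt n$ result for (1.1) with all predictors contaminated and the continuous measurement mechanisms unknown and nonclassical.

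Our results do not contain those of Lee, Han and Park (2018). We need more smoothness, and we do not cover a linear predictor that is independent of $Z$. We make no claim of efficiency.

## 2. Unbiased Scoring and Least Favorable Directions

This section derives the estimating equation and motivates the rank condition. Write $K_ja(z)=\int a(w)\pi_j(dw|z)$ and $K=K_1\otimes\cdots\otimes K_d$. An operator indexed by $j$ always acts on the $j$th coordinate. A function $a$ with $K_ja=f$ is an *unbiased score* for $f$. Let $T_j^0a$ be an unbiased score for $m_jK_ja$, so that
$$K_jT_j^0a=m_jK_ja. \tag{2.1}$$
Relations of this form underlie the spectral argument of Hu and Schennach (2008). We never diagonalize $T_j^0$, and treat it only as a nuisance parameter.

Let $R_\vartheta=Y-\vartheta^\top X^*$ and $e_\vartheta=\varepsilon-\vartheta^\top U$. Let $\phi_\vartheta$ be the characteristic function of $e_\vartheta$, and $\lambda_\vartheta=-\mathrm i\phi_\vartheta'/\phi_\vartheta$. For $\tau=(T_1,\dots,T_d,\lambda)$, a real $t$ and a test function $a$, put
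$$\rho(\vartheta,\tau)(t)[a]=e^{\mathrm itR_\vartheta}\Big[\{R_\vartheta-\lambda(t)\}a(Z^*)-\sum_{j=1}^dT_ja(Z^*)\Big]. \tag{2.2}$$
At $\vartheta=\theta$ and $\tau^0=(T_1^0,\dots,T_d^0,\lambda_\theta)$, the conditional mean of (2.2) given $Z$ is
$$\phi_\theta(t)e^{\mathrm itm(Z)}\Big\{m(Z)-\sum_jm_j(Z_j)\Big\}Ka(Z)=0.$$
All the unknown functions enter this moment condition through $\tau$, and $\tau$ enters affinely.

To see which combinations of the moments are free of $\tau$, we need some notation. A box $Q=I_1\times\cdots\times I_d$ of nontrivial compact intervals in $(0,1)$ is *regular* if every value in $m_j(I_j)$ is a regular value of $m_j$ other than $m_j(0)$ and $m_j(1)$. For $z_j\in I_j$ and small $|v|$, the equation $m_j(z')=m_j(z_j)+v$ then has finitely many solutions $\sigma_{jl}(z_j,v)$, $0\le l\le n_j$. They are smooth in $(z_j,v)$, and we number them so that $\sigma_{j0}(z_j,0)=z_j$. For a function $f$ on the cube, write
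$$f_{jl}(z,v)=f(\sigma_{jl}(z_j,v),z_{-j}).$$

Each smooth $\chi(v,z)$, supported where $|v|$ is small and $z\in Q$, determines a combination of the moments. The proof of Lemma 2 shows that this combination is free of $\tau$ at $\vartheta=\theta$ if
$$\int\chi(v,z)p_{jl}(z,v)\,dz_{-j}=0,\qquad\int\chi(v,z)p(z)\,dz=0 \tag{2.3}$$
for all $j,l,z_j$ and $v$. Its sensitivity to $\vartheta$ is $\mathrm E\{\chi(0,Z)g(Z)\}$.

For monotone components, (2.3) at $v=0$ says that $\chi(0,\cdot)$ is orthogonal to $\mathcal H$, as $g-\eta$ is in (1.2). But (2.3) also gives $\int\chi\,(p_{j0}-p)/v\,dz=0$, and letting $v\to0$ makes $\chi(0,\cdot)$ orthogonal to $\omega_j$. These are the $d$ lost directions in (1.3). They correspond to moving a little noise between $\varepsilon$ and $m_j(Z_j)$.

## 3. Estimation of the Model

Give the Sobolev spaces $H^1(\mathbb R)$ and $H^2(\mathbb R)$ the reproducing kernels $e^{-|u-w|}$ and $(1+|u-w|)e^{-|u-w|}$. The test functions range over $\mathbb A=H^2(\mathbb R)^{\otimes d}$, and $\mathbb A'$ denotes the space of bounded complex linear functionals on $\mathbb A$.

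The nuisance space $\mathbb T$ consists of all $\tau$ with $T_j:H^2(\mathbb R)\to H^1(\mathbb R)$ Hilbert–Schmidt, $\lambda$ complex-valued, and
$$\|\tau\|^2=\sum_j\|T_j\|_{\rm HS}^2+\int|\lambda(t)|^2(1+t^2)^{-1}dt<\infty.$$
Then $\rho(\vartheta,\tau)$ lies in $\mathbb F=L^2((1+t^2)^{-3}dt;\mathbb A')$. We regard $\mathbb T$ and $\mathbb F$ as real Hilbert spaces.

Let $G_n(\vartheta,\tau)=G_n(\vartheta,0)-\Delta_n(\vartheta)\tau$ be the sample mean of $\rho$. Let $G$ and $\Delta$ be the corresponding expectations. Our estimator is
$$\hat\theta=\arg\min_{\vartheta\in\Theta_n}M_n(\vartheta),\qquad M_n(\vartheta)=\min_{\tau\in\mathbb T}\big\{n\|G_n(\vartheta,\tau)\|^2+\|\tau\|^2\big\}. \tag{3.1}$$
The inner problem is a ridge regression. It involves no bandwidth and does not use the smoothness orders of the errors.

The set $\Theta_n$ is either the whole parameter set $\Theta$ or a neighborhood of a pilot estimator, defined as follows. For an element $F$ of a $d$-fold Hilbert tensor product, consider its distance to the tensors of rank at most $\ell$ in the splitting of factor $j$ from the others. Let $r_\ell(F)$ be the maximum of these distances over $j$. With $t=\log\log n$ and $\ell=\lfloor t^{1/2}\rfloor$, put
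$$\Psi_n(\vartheta)[a]=n^{-1}\sum_{i=1}^ne^{\mathrm itR_\vartheta^i}a(Z^{*i}),\qquad\bar\theta=\arg\min_{\vartheta\in\Theta}\frac{r_\ell(\Psi_n(\vartheta))}{\|\Psi_n(\vartheta)\|},$$
$$\Theta_n=\{\vartheta\in\Theta:|\vartheta-\bar\theta|\le t^{-1/4}\}. \tag{3.2}$$
The idea is that multiplication by $e^{\mathrm itm}$ preserves tensor ranks when $m$ is additive. The pilot is an asymptotic device, used only to exclude distant roots.

For inference we split the sample into halves of sizes $n_1$ and $n_2$, with sample means $G^{(1)}$ and $G^{(2)}$. From the first half we compute the estimator (3.1), denoted by $\hat\theta_1$, and
$$\hat\tau=\arg\min_\tau\{\|G^{(1)}(\hat\theta_1,\tau)\|^2+n^{-1/2}\|\tau\|^2\},\qquad\hat D=\partial_\vartheta G^{(1)}(\hat\theta_1,\hat\tau),$$
$$\hat\Delta=\Delta^{(1)}(\hat\theta_1),\qquad\hat A=(I+n\hat\Delta\hat\Delta^*)^{-1}\hat D,\qquad\hat J=\hat A^*\hat D.$$
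A star on an operator denotes its adjoint. We then set
$$\tilde\theta=\hat\theta_1-\hat J^{-1}\hat A^*G^{(2)}(\hat\theta_1,\hat\tau), \tag{3.3}$$
and let $\hat\Sigma$ be the average of the outer squares of $\hat J^{-1}\hat A^*\rho^i(\hat\theta_1,\hat\tau)$ over the second half.

Continua of moments were studied by Carrasco and Florens (2000). We follow Bennett et al. (2023) in debiasing around the minimum-norm solution for a nuisance parameter that need not be unique. Such methods require the target to be strongly identified. Proving this for $\theta$ is our main task.

## 4. Theoretical Properties

We use the following assumptions.

(A1) $(\varepsilon,U)$ is independent of $(X,Z,Z^*)$. Given $Z$, the variables $X,Z_1^*,\dots,Z_d^*$ are independent, and $Z_j^*$ has law $\pi_j(\cdot|Z_j)$. The variables $\varepsilon,U,X$ have finite fourth moments. The set $\Theta$ is compact and convex, with $\theta$ in its interior.

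(A2) For some $\beta_j\ge0$, $K_j$ maps $H^s(\mathbb R)$ boundedly onto $H^{s+\beta_j}[0,1]$ for $s=1,2$.

(A3) The functions $p$, $m_j$ and $g$ are infinitely differentiable on their closed domains, and $p>0$.

(A4) $e_\theta$ has a density. For some $C$ and $\gamma$, and all $\vartheta\in\Theta$ and $t$, we have $|\phi_\vartheta(t)|\ge C^{-1}(1+|t|)^{-\gamma}$ and $|\lambda_\vartheta(t)|\le C$.

(A5) There is a regular box $Q$ with the following two properties.

- (i) For each $j$ and $z_j\in I_j$, the $p_{jl}(z,0)$, $0\le l\le n_j$, are linearly independent functions of $z_{-j}\in\prod_{k\ne j}I_k$.
- (ii) An identity
$$c^\top g(z)\,p(z)+\sum_j\alpha_j\omega_j(z)p(z)+\sum_{j,l}b_{jl}(z_j)p_{jl}(z,0)=0\quad\text{on }Q, \tag{4.1}$$
with smooth $b_{jl}$, forces $c=0$, $\alpha=0$, and $b_{jl}=0$ for $l\ge1$.

Condition (A2) holds for a classical error whose characteristic function has modulus of exact order $(1+|t|)^{-\beta_j}$. It is preserved by small perturbations of $K_j$, since surjectivity is an open property. It also permits large departures from the classical model. Suppose that, with probability $\alpha<1$, a classical measurement is replaced by a draw from an arbitrary smooth, compactly supported conditional density. Composing $K_j$ with a right inverse of the classical operator gives $(1-\alpha)I$ plus $\alpha$ times a compact operator. Hence (A2) holds for all but countably many $\alpha$.

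Condition (A4) admits Laplace and gamma errors, but not normal ones.

Condition (A5) is the rank condition. If no $m_j'$ vanishes, then $n_j=0$, and (A5) says that $g_1,\dots,g_q,\omega_1,\dots,\omega_d$ are linearly independent modulo $\mathcal H$. Indeed, independence on the cube implies independence on a large enough box. In this case (A5) is generic. Add $\epsilon\prod_jm_j^2$ to $\log p$, renormalize, and add $\epsilon\prod_jm_j^{k+2}$ to $g_k$. The $q+d$ functions change by multiples of distinct nonadditive monomials in the $m_j$, so (A5) holds for all but finitely many $\epsilon$. Section 5 verifies (A5) in a nonmonotone example.

Distant roots are excluded by either of the next two conditions.

(L) $X=g(Z)+\xi$, where $\xi$ is independent of $Z$ and $|\mathrm Ee^{\mathrm iu^\top\xi}|\ge\exp\{-C(1+|u|)^C\}$ for some $C$. The set $\Theta_n$ is given by (3.2).

(G) The functions $g_1,\dots,g_q$ are linearly independent modulo the subspace $\mathcal N_p$ of Lemma 5, and $\Theta_n=\Theta$.

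Normal $\xi$ is allowed in (L). The subspace in (G) depends only on $p$ and has infinite codimension in $C^\infty([0,1]^d)$.

We also need a notion of local uniformity. Let $P$ be the law of one observation. Call $(P_n,\theta_n)$ a *local sequence* if:

- $\theta_n\to\theta$, and $P_n^{\otimes n}$ is contiguous to $P^{\otimes n}$;
- under $P_n$, $R_{\theta_n}=m^n(Z)+e$, with $m^n$ additive and $e$ independent of $(Z,Z^*)$;
- the design density, $m^n$, the measurements $Z_j^*$ and the law of $e$ meet the conditions placed on them in (A1)–(A4);
- $\mathrm Ee^2$, the $H^{1+\beta_j}$ norms of the $m_j^n$, the norms of the $K_j$ and their right inverses, and the constants in (A4) are bounded in $n$.

The law of $X^*$ given $(e,Z,Z^*)$ is unrestricted under $P_n$.

**Theorem 1.** *Assume* (A1)–(A5), *and either* (L) *or* (G). *Then*
$$\hat\theta-\theta=O_p(n^{-1/2}),\qquad\sqrt{n_2}\,\hat\Sigma^{-1/2}(\tilde\theta-\theta)\xrightarrow{d}N(0,I_q).$$
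*Moreover, $\hat\theta-\theta_n=O_p(n^{-1/2})$ along every local sequence.*

The converse uses further regularity.

(A6) No $m_j'$ vanishes on $[0,1]$. The error $\varepsilon$ is independent of $U$ and has a positive $C^2$ density $f$ with $|f'|+|f''|\le Cf$. Also $\pi_j(\cdot|z)\le C\pi_j(\cdot|z')$ for all $z,z'$, and $\mathrm E(e^{a|X|}|Z)$ is bounded for some $a>0$.

The conditions on the errors hold, for example, if the measurement errors are independent Laplace variables and $\varepsilon$ is a sum of two more.

**Theorem 2.** *Assume* (A1)–(A4) *and* (A6). *If $\mathbf D_1$ is singular, there is a local sequence with $\sqrt n|\theta_n-\theta|\to\infty$ and $\|P_n^{\otimes n}-P^{\otimes n}\|_{\rm TV}\to0$.*

*Consequently, if the design is nondegenerate and $X$ follows the model in* (L), *an estimator that is $\sqrt n$-consistent along every local sequence exists if and only if $\mathbf D_1$ is positive definite.*

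Our last result allows normal and heteroscedastic $\varepsilon$ and $U$. It also allows independent $Z_j$, which (A5) excludes. It concerns the version of (3.1) and (3.3) that uses only $t=0$, with $\lambda=0$, $\mathbb F=\mathbb A'$ and $\Theta_n=\Theta$.

**Theorem 3.** *Assume* (A2), (A3), *and* (A1) *with its first sentence replaced by $\mathrm E(\varepsilon|Z^*)=0$ and $\mathrm E(U|Z^*)=0$. Suppose that each conditional density $p(z_j|z_{-j})$ is constant along some vector $\nu_j\neq0$ whose $j$th entry is zero. Let $\mathcal D$ be the product of the distinct derivatives among the $\partial_{\nu_j}$. If $\mathcal Dg_1,\dots,\mathcal Dg_q$ are linearly independent, then $\hat\theta-\theta=O_p(n^{-1/2})$. If also $R_\theta$ has no atoms given $Z^*$, the normal limit in Theorem* 1 *holds.*

Such vectors exist for independent designs and for Markov random fields in which every vertex has a non-neighbor. They also exist for every truncated normal design with $d\ge3$, since $p(z_j|z_{-j})$ then depends on $z_{-j}$ through one linear form.

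*Proof of Theorem* 1. By (A2), $K_j$ has bounded right inverses $L_j':H^{1+\beta_j}\to H^1$ and $L_j:H^{2+\beta_j}\to H^2$. Put $L=L_1\otimes\cdots\otimes L_d$ and $T_j^0=L_j'm_jK_j$. The embedding of $H^{2+\beta_j}[0,1]$ in $H^{1+\beta_j}[0,1]$ is Hilbert–Schmidt. Hence $\tau^0\in\mathbb T$, and $G(\theta,\tau^0)=0$ by Section 2.

We use five lemmas, all under (A1)–(A5) and all proved in the Supplementary Materials below. Fix smooth functions $w_j$ that are positive in the interior of $I_j$ and zero outside it. Let $w(z)=\prod_jw_j(z_j)$.

**Lemma 1.** *There is $v_1>0$ with the following property. Let $y_{jl}(z_j,v)/w_j(z_j)$, $y_0(v)$ and $y_*(v)\in\mathbb R^q$ be smooth and vanish for $|v|\ge v_1$. Suppose that $\int y_{j0}(z_j,0)dz_j=y_0(0)$ for all $j$. Then there is a function $\chi$, equal to $w$ times a smooth function and vanishing for $|v|\ge v_1$, such that*
$$\int\chi p_{jl}\,dz_{-j}=y_{jl},\qquad\int\chi p\,dz=y_0,\qquad\int\chi gp\,dz=y_*.$$

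**Lemma 2.** *There is a constant $C$ such that, for all $\vartheta\in\Theta$ and $\tau\in\mathbb T$,*
$$|\vartheta-\theta|\le C\|G(\vartheta,\tau)\|+C(1+\|\tau\|)|\vartheta-\theta|^2. \tag{4.2}$$

**Lemma 3.** *At each $\vartheta$, the quantities $G_n(\vartheta,0)$, $\Delta_n(\vartheta)$ and their first derivatives are within $O_p(n^{-1/2})$ of their expectations in norm. These quantities and their expectations are Lipschitz on $\Theta$, with $O_p(1)$ constants.*

**Lemma 4.** *Under* (L), *$P(\theta\in\Theta_n)\to1$.*

**Lemma 5.** *There is a subspace $\mathcal N_p$ of $C^\infty([0,1]^d)$, of infinite codimension and depending only on $p$, such that $G(\vartheta,\tau)=0$ implies $(\theta-\vartheta)^\top g\in\mathcal N_p$.*

*The rate.* Taking $\tau=\tau^0$ in (3.1) gives $M_n(\theta)=O_p(1)$. Since $\theta\in\Theta_n$ with probability tending to one, $M_n(\hat\theta)=O_p(1)$.

Under (L), $\hat\theta$ is consistent because $\Theta_n$ shrinks. Under (G), Lemma 3 shows that $\|G_n-G\|/(1+\|\tau\|)\to0$ in probability, uniformly in $(\vartheta,\tau)$. So the minimizing $\tau$ at $\hat\theta$ satisfies $\|\tau\|=O_p(1)$ and $\|G(\hat\theta,\tau)\|=o_p(1)$. By weak compactness, $\|G\|$ attains its infimum over $\{|\vartheta-\theta|\ge\epsilon,\|\tau\|\le B\}$. This infimum is positive by Lemma 5, and consistency follows again.

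A Taylor expansion at $\theta$ and Lemma 3 give, uniformly in $(\vartheta,\tau)$,
$$\|(G_n-G)(\vartheta,\tau)\|\le O_p(1)(1+\|\tau\|)(n^{-1/2}+|\vartheta-\theta|^2).$$
Combining this with (4.2), we obtain random variables $\Xi_n=O_p(1)$, depending on the sample but not on $\vartheta$, such that
$$|\vartheta-\theta|\le\Xi_n\{1+M_n(\vartheta)^{1/2}\}(n^{-1/2}+|\vartheta-\theta|^2)\quad\text{for all }\vartheta\in\Theta. \tag{4.3}$$
At $\vartheta=\hat\theta$, consistency lets us absorb the quadratic term. Thus $\hat\theta-\theta=O_p(n^{-1/2})$.

Along a local sequence, $\Xi_n$ and $\sqrt n(\hat\theta-\theta)$ remain tight by contiguity. The values $\tau^0$ belonging to the $P_n$ are bounded, so $M_n(\theta_n)=O_p(1)$ under $P_n$. Then (4.3) gives $\theta_n-\theta=O(n^{-1/2})$, which proves the last assertion of the theorem.

*The nuisance estimator.* Write $\Delta=\Delta(\theta)$. Let $\tau^\dagger$ be the solution of $G(\theta,\tau)=0$ with minimum norm. Comparing the criterion for $\hat\tau$ with its value at $\tau^\dagger$ gives
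$$\|\hat\tau\|^2\le\|\tau^\dagger\|^2+o_p(1),\qquad\|\Delta(\hat\tau-\tau^\dagger)\|=o_p(1).$$
Since $\tau^\dagger$ lies in the closure of the range of $\Delta^*$, it follows that $\langle\hat\tau-\tau^\dagger,\tau^\dagger\rangle=o_p(1)$. Therefore $\|\hat\tau-\tau^\dagger\|=o_p(1)$. With $D=\partial_\vartheta G(\theta,\tau^\dagger)$, we also have $\|\hat D-D\|=o_p(1)$ and $\|\hat\Delta-\Delta\|=O_p(n^{-1/2})$.

*The Jacobian.* Apply (4.2) at $(\theta+\epsilon c,\tau^\dagger+\epsilon\tau)$ and let $\epsilon\to0$. This gives $|c|\le C\|Dc-\Delta\tau\|$ for all $c$ and $\tau$. Hence the projection $A_0$ of $D$ onto $\ker\Delta^*$ is injective. By the Cauchy–Schwarz inequality,
$$c^\top\hat Jc\ge\frac{\langle\hat Dc,A_0c\rangle^2}{\|A_0c\|^2+n\|(\hat\Delta-\Delta)^*A_0c\|^2},$$
so $\hat J^{-1}=O_p(1)$.

The spectral theorem gives $\|\hat A\|\le\|\hat D\|$ and $\|\hat\Delta^*\hat A\|\le n^{-1/2}\|\hat D\|$. It follows that $\hat A^*\Delta^{(2)}(\theta)(\hat\tau-\tau^\dagger)=o_p(n^{-1/2})$. Expanding (3.3) around $\theta$ now yields
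$$\tilde\theta-\theta=-\hat J^{-1}\hat A^*G^{(2)}(\theta,\tau^\dagger)+o_p(n^{-1/2}). \tag{4.4}$$

*The limit.* Let $\rho^\dagger=\rho(\theta,\tau^\dagger)$, and let $\Omega$ be its covariance operator. We claim that $\langle a,\Omega a\rangle$ is bounded away from zero on every set $\{a\in\mathbb F:\|a\|\le B,\ |D^*a|\ge\epsilon\}$.

This set is weakly compact, and $\Omega$ is a compact operator. If the claim fails, some $a$ in the set satisfies $\langle a,\rho^\dagger\rangle=0$ almost surely. Write $\langle a,\rho(\vartheta,\tau^\dagger)\rangle=h(R_\vartheta,Z^*)$, where $h$ is continuously differentiable in its first argument. The simple zeros of $h(\cdot,Z^*)$ are countable, and $R_\theta$ has no atoms given $Z^*$. So $\partial_1h(R_\theta,Z^*)=0$ almost surely. Then $D^*a=-\mathrm E\{X^*\partial_1h(R_\theta,Z^*)\}=0$, a contradiction.

Since $D^*\hat A=\hat J+o_p(1)$, the claim gives $(\hat A^*\Omega\hat A)^{-1}=O_p(1)$. Given the first half of the sample, the leading term of (4.4) is an average of independent centered vectors. Lindeberg's condition holds uniformly over bounded $\hat A$, because $\mathrm E\|\rho^\dagger\|^2<\infty$.

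Finally, the empirical second moment operator of $\rho^\dagger$ converges to $\Omega$ in norm, and
$$\|\rho(\hat\theta_1,\hat\tau)-\rho^\dagger\|\le o_p(1)(1+|Y|+|X^*|)^2.$$
Hence $\hat\Sigma=\hat J^{-1}\hat A^*\Omega\hat A\hat J^{-1}+o_p(1)$, and the normal limit follows. $\square$

*Proof of Theorem* 2. Relabel $m_j(Z_j)$ as $Z_j$. This changes $\omega_j$ only by a function of $z_j$. Now $m(z)=\sum_jz_j$ on a rectangle $\prod_j[a_j,b_j]$. Since $\mathbf D_1$ is singular,
$$c^\top g=u_0+\sum_j\alpha_j\partial_j\log p$$
for some $c\ne0$ and some smooth additive $u_0$.

Let $\vartheta=\theta-\delta c$. Under $P$,
$$R_\vartheta=\{m(Z)+\delta c^\top X+\varepsilon\}-\vartheta^\top U.$$
By (A6), the term in braces and $Z$ have joint density
$$F(r,z)=p(z)\{f-\delta\,c^\top g(z)f'+O(\delta^2)f\}, \tag{4.5}$$
uniformly in $(r,z)$. Here and below, functions of the error are evaluated at $r-m(z)$ unless an argument is shown. We construct an additive model that nearly reproduces (4.5).

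Fix a small $h>0$. Take $\zeta_j\in C_c^\infty(a_j+h,b_j)$, with $0\le\zeta_j\le1$, that equals one on $[a_j,b_j]$ outside a set of length $3h$. Put
$$N_ju(z_j)=\alpha_jh^{-2}\zeta_j(z_j+h)\{u(z_j+h)-u(z_j)\},\qquad f_h=\frac{f(\cdot+h)-f}{h}.$$
With $N_j^\top$ the transpose in $L^2(dz_j)$, define
$$\tilde K_j=(I+\delta N_j)K_j,\qquad\tilde p=p-\delta\sum_jN_j^\top p,$$
$$\tilde f=f-\delta h^{-1}\sum_j\alpha_jf_h,\qquad\tilde m=m+\delta u_1,\qquad u_1=u_0+h^{-1}\sum_j\alpha_j(\zeta_j-1).$$
For small $\delta$, (A6) ensures that the $\tilde K_j$ are Markov operators and that $\tilde p$ and $\tilde f$ are densities. Let the new error be $\tilde\varepsilon-\vartheta^\top U$, where $\tilde\varepsilon$ has density $\tilde f$. Each $N_j$ is bounded on all the Sobolev spaces in (A2). The characteristic function of the error is $\phi_\vartheta(t)\{1-\delta h^{-2}\sum_j\alpha_j(e^{-\mathrm ith}-1)\}$. So, once $\delta$ is small enough given $h$, the bounds required of a local sequence hold with constants free of $h$.

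The new law of $(\tilde m(Z)+\tilde\varepsilon,Z^*)$ is obtained by applying the original kernels $\pi_j$ to
$$\tilde F(r,z)=\bigotimes_j(I+\delta N_j^\top)\{\tilde f(r-\tilde m)\tilde p\}(z).$$
We have
$$N_j^\top(fp)-fN_j^\top p=\alpha_jh^{-1}\zeta_j(z_j)p(z_j-h,z_{-j})f_h.$$
Hence the coefficient of $\delta$ in $\tilde F$ is
$$f_h\sum_j\alpha_j\frac{\zeta_j\,p(z_j-h,z_{-j})-p}{h}-u_1f'p,$$
which equals
$$-f_h\sum_j\alpha_j\zeta_j\partial_jp-u_0f'p+(f_h-f')p\sum_j\alpha_j\frac{\zeta_j-1}{h}+O(h)f.$$
Now $|f_h-f'|\le Chf$. So this coefficient differs from $-c^\top gf'p$ by at most $C(h+1_E)f$, where $E=\{z:\zeta_j(z_j)\ne1\text{ for some }j\}$ has volume $O(h)$. The higher-order terms of $\tilde F$ are at most $C_h\delta^2f$. Comparing with (4.5),
$$\iint\frac{(\tilde F-F)^2}{F}\,dr\,dz\le Ch\delta^2+C_h\delta^4. \tag{4.6}$$

Applying the $\pi_j$ and adding $-\vartheta^\top U$ cannot increase this divergence. Give $(R_\vartheta,Z^*)$ its new law, keep the conditional law of $X^*$ given $(R_\vartheta,Z^*)$ from $P$, and put $Y=R_\vartheta+\vartheta^\top X^*$. The resulting law has $\chi^2$ divergence from $P$ bounded by (4.6).

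Take $\delta=B_n/\sqrt n$ and $h=B_n^{-3}$, with $B_n\to\infty$ slowly enough. Then $n$ times the divergence tends to zero, which proves the first assertion. The second follows from the first and Theorem 1, since the constant sequence is also local. $\square$

*Proof of Theorem* 3. The mean restrictions give $G(\theta,\tau^0)=0$. Put $B_j=K_j(T_j-T_j^0)L_j$. For smooth $\psi$,
$$G(\vartheta,\tau)[L\psi]=(\theta-\vartheta)^\top\mathrm E\{g(Z)\psi(Z)\}-\sum_j\mathrm E\{B_j\psi(Z)\}.$$
Take $\psi=\mathcal D\zeta/p$ with $\zeta\in C_c^\infty((0,1)^d)$. The ratio $p(z',z_{-j})/p(u,z_{-j})$ is constant along $\nu_j$. Integration by parts therefore gives $\int\psi(u,z_{-j})p(z',z_{-j})dz_{-j}=0$ for all $u$ and $z'$. Hence $\mathrm E\{B_j\psi(Z)\}=0$.

Also $\mathrm E\{g(Z)\psi(Z)\}=\pm\int\zeta\,\mathcal Dg$, and these vectors span $\mathbb R^q$. So (4.2) holds without its quadratic term. Since $G_n$ is now affine in $\vartheta$, so does (4.3). The rest of the proof of Theorem 1 applies, with no separate consistency argument. $\square$

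## 5. An Example

We verify (A5) for the design, the two additive components and the first linear predictor in the simulation of Lee, Han and Park (2018). There $p$ is a truncated bivariate normal density. It equals $e^{Jz_1z_2}$, with $J\ne0$, times a product of univariate functions. Further,
$$m_1(z)=\sin2\pi(z-\tfrac12),\qquad m_2(z)=z-\tfrac12+\sin2\pi(z-\tfrac12),\qquad g(z)=z_1(1-2z_2^2).$$

The box $[0.6,0.7]^2$ is regular, with $n_1=n_2=1$. The second branches at $v=0$ are $3/2-z_1$ and a decreasing analytic function $\sigma(z_2)\neq z_2$. Part (i) holds because distinct exponentials are linearly independent. The function $z_2+\sigma(z_2)$ is not constant. Otherwise $m_2$ would be symmetric about a point on the whole real line, which its linear growth rules out.

Dividing (4.1) by $p$ gives
$$-2cz_1z_2^2+\frac{\alpha_1Jz_2}{m_1'(z_1)}+\frac{\alpha_2Jz_1}{m_2'(z_2)}+b_1(z_1)e^{J(3/2-2z_1)z_2}+b_2(z_2)e^{J\{\sigma(z_2)-z_2\}z_1}\in\mathcal H, \tag{5.1}$$
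where $b_j$ is $b_{j1}$ times a positive function. Differentiating twice in $z_2$ and rearranging, we get
$$(3/2-2z_1)^2b_1(z_1)=P_1(z_1)e^{2Jz_2z_1}+P_2(z_1)e^{J\{z_2+\sigma(z_2)\}z_1}.$$
Here $P_1$ and $P_2$ are polynomials with coefficients depending on $z_2$.

The left side does not depend on $z_2$. The two exponents on the right are distinct, and each takes a given value for only finitely many $z_2$. An exponential polynomial has a unique representation, so $b_1=P_1=P_2=0$. The coefficient of $z_1^2$ in $P_2$ is a nonzero multiple of $b_2(\sigma'-1)^2$, and hence $b_2=0$. The mixed derivative of (5.1) then gives $\alpha_1=\alpha_2=c=0$, because neither $1/m_1'$ nor $1/m_2'$ is a polynomial.

In that simulation $X_1-g(Z)$ is normal and independent of $Z$, as (L) permits. Theorem 1 therefore applies once the second linear predictor, which is independent of $Z$, is dropped and $\varepsilon$ and $U$ are taken to be Laplace instead of normal. The coefficient of $X_1$ is then $\sqrt n$-estimable under every unknown measurement mechanism satisfying (A2).

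## Supplementary Materials

*Proof of Lemma* 1. Let $\mathbb B$ be the Hilbert space of all $b=((b_{jl}),b_0,\alpha,c)$ with $b_{jl}\in L^2(w_j)$, $\int b_{j0}w_j=0$ and $(b_0,\alpha,c)\in\mathbb R^{1+d+q}$. Define $S_v:\mathbb B\to L^2(w)$ by
$$S_vb=\sum_{j,l}b_{jl}(z_j)p_{jl}(z,v)+b_0p+\sum_j\alpha_j\frac{p_{j0}(z,v)-p(z)}v+c^\top gp.$$
The quotient extends smoothly to $v=0$, where it equals $\omega_jp$. We seek $\chi=wS_vb(v)$, with
$$S_v^*S_vb(v)=\Big(\Big(\frac{y_{jl}}{w_j}\Big),\ y_0,\ \Big(\frac{\int y_{j0}\,dz_j-y_0}v\Big),\ y_*\Big), \tag{S.1}$$
where the entries $y_{j0}/w_j$ are centered in $L^2(w_j)$. The compatibility condition makes the right side smooth in $v$.

This is a system of smooth backfitting type (Mammen, Linton and Nielsen (1999)). Its $j$th block contains $(b_{jl}(z_j))_l$ multiplied by the matrix
$$\Big(\int p_{jl}\,p_{jl'}\prod_{k\ne j}w_k\,dz_{-j}\Big)_{l,l'}.$$
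By (A5)(i), this matrix is uniformly positive definite for small $|v|$. All other terms are integral operators with smooth kernels, or finite-rank operators with smooth range. Thus $S_v^*S_v$ is an invertible operator plus a compact one. Solving the $j$th block for $(b_{jl})_l$ also shows that a solution with smooth right side is smooth.

A null vector of $S_0^*S_0$ is therefore smooth and satisfies $S_0b=0$. By (A5)(ii) and the centering, it is zero. So $S_v^*S_v$ is invertible for $|v|\le2v_1$, for some $v_1>0$. The solution $b(v)$ is smooth as a map into $\mathbb B$. The block equations then show that it is jointly smooth in $(z,v)$. It vanishes for $v_1\le|v|\le2v_1$, and we extend it by zero.

Equation (S.1) gives all the required identities, except that those with $l=0$ hold only up to a multiple of $w_j$. For $v\ne0$, its second and third entries give $\int\chi p_{j0}\,dz=\int y_{j0}\,dz_j$, so this multiple is zero. Continuity covers $v=0$. $\square$

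*Proof of Lemma* 2. Put $c=\theta-\vartheta$ and $W=m(Z)+c^\top X$, so that $R_\vartheta=W+e_\vartheta$. Given $\chi$ of the form in Lemma 1, let
$$\psi(s,z)=\chi(s-m(z),z)=\int e^{\mathrm its}\psi_t(z)\,dt.$$
The function $\psi$ is smooth and compactly supported, so $\|L\psi_t\|$ decays faster than any power of $t$. By (A4), the functional
$$\Lambda_\psi(F)=\mathrm{Re}\int F(t)[L\psi_t]\,\phi_\vartheta(t)^{-1}dt$$
is bounded on $\mathbb F$, uniformly in $\vartheta$.

Put $B_j=K_j(T_j-T_j^0)L_j$. It maps $H^{2+\beta_j}[0,1]$ into $C[0,1]$ with norm at most $C(1+\|\tau\|)$. Define
$$\mathcal B\psi(s,z)=\sum_jB_j\psi(s,z)+\mathrm{Re}\int\{\lambda(t)-\lambda_\vartheta(t)\}e^{\mathrm its}\psi_t(z)\,dt,$$
where $B_j$ acts with $s$ held fixed. Conditioning on $(X,Z)$ and using (2.1), we get
$$\Lambda_\psi(G(\vartheta,\tau))=\mathrm E\{c^\top X\,\psi(W,Z)\}-\mathrm E\{\mathcal B\psi(W,Z)\}.$$
The operator $\mathcal B$ commutes with $\partial_s$, and $\sup|\partial_s^k\mathcal B\psi|\le C(1+\|\tau\|)$ for $k\le2$. A Taylor expansion in $s$ gives
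$$\Lambda_\psi(G(\vartheta,\tau))=c^\top\mathrm E(g\psi)-\mathrm E(\mathcal B\psi)-c^\top\mathrm E(g\,\mathcal B\partial_s\psi)+O\{(1+\|\tau\|)|c|^2\}, \tag{S.2}$$
with all functions evaluated at $(m(Z),Z)$.

We next remove the two terms that contain $\mathcal B$. For a smooth weight $f$, call the functions $\int\chi f_{jl}\,dz_{-j}$ and $\int\chi f\,dz$ the *$f$-margins* of $\chi$. We claim that $\int\mathcal B\psi(m(z),z)f(z)dz$ is a linear function of these margins, and that this function is the same for every $f$.

The contribution of $B_j$ is $\int_0^1\{B_j\Pi_j(\cdot,z')\}(z')\,dz'$, where, by the additivity of $m$,
$$\Pi_j(u,z')=\int\chi\big(m_j(z')-m_j(u),(u,z_{-j})\big)f(z',z_{-j})\,dz_{-j}.$$
This vanishes unless $u\in I_j$ and $v=m_j(z')-m_j(u)$ satisfies $|v|<v_1$. In that case $z'=\sigma_{jl}(u,v)$ for some $l$, and $\Pi_j(u,z')$ is the corresponding margin at $(u,v)$. The contribution of $\lambda-\lambda_\vartheta$ involves only $\int e^{\mathrm itm}\psi_tf\,dz$, which is the Fourier transform of the last margin. This proves the claim.

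Fix $k\le q$. By Lemma 1, choose $\chi$ with zero $p$-margins and with $\mathrm E(g\psi)=y_*(0)$ equal to the $k$th unit vector. Then $\mathrm E(\mathcal B\psi)=0$.

For each $k'\le q$, the $g_{k'}p$-margins of $\partial_v\chi$ satisfy the hypotheses of Lemma 1, because $(g_{k'}p)_{j0}=g_{k'}p$ at $v=0$. So they are the $p$-margins of some $\chi^{k'}$. By the claim, the associated $\psi^{k'}$ satisfies
$$\mathrm E(\mathcal B\psi^{k'})=\mathrm E(g_{k'}\mathcal B\partial_s\psi).$$
None of these functions depends on $(\vartheta,\tau)$. Apply (S.2) to $\psi-\sum_{k'}c_{k'}\psi^{k'}$. The first-order terms containing $\mathcal B$ cancel, and the right side becomes $c_k+O\{(1+\|\tau\|)|c|^2\}$. The left side is at most $C\|G(\vartheta,\tau)\|$ in absolute value. This gives (4.2). $\square$

*Proof of Lemma* 3. Each derivative of (2.2) in $\vartheta$ brings out a factor $X^*$ and at most one factor $t$. By the choice of weights, the derivatives of order $k\le2$ have norm at most $C|X^*|^k(1+|Y|+|X^*|+\|\tau\|)$. This gives the Lipschitz bounds.

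The quantity $G_n(\vartheta,0)$ and its derivative are averages of square integrable Hilbert space variables. The part of $\Delta_n$ acting on $T_j$ composes $T_j$ with the average of $e^{\mathrm itR_\vartheta}$ times evaluation at $Z^*$. This evaluation has norm one on the tensor product whose $j$th factor is $H^1(\mathbb R)$. The same bound therefore applies to this part and to its derivative.

The part acting on $\lambda$ is a multiplication operator. Its error has norm $\sup_t\|u(t)\|$, where $u(t)[a]$ is $(1+t^2)^{-1}$ times the centered sample mean of $e^{\mathrm itR_\vartheta}a(Z^*)$. We have $\sup_t\|u\|^2\le\int(\|u\|^2+\|u'\|^2)dt$, and the right side has mean $O(n^{-1})$. The fourth moments in (A1) keep this true after a factor $tX^*$ is inserted. $\square$

In the last two proofs, $\mathcal V_N$ is the span of the products $\prod_j\cos(\pi k_jz_j)$ with $0\le k_j<N$. On $\mathcal V_N$ we have $\|L\psi\|\le CN^b\|\psi\|_2$, where $b=\sum_j(2+\beta_j)$. Polynomial approximation in $z_j$ shows that $r_\ell(p)$, computed in $L^2$, decays faster than any power of $\ell$.

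*Proof of Lemma* 4. Put $c=\theta-\vartheta$ and $F_c=e^{\mathrm it(m+c^\top g)}p$. Define $\mathcal KF[a]=\int F\,Ka\,dz$ and $\kappa(F)=r_\ell(F)/\|F\|$. The mean of $\Psi_n(\vartheta)$ is $\mathcal KF_c$ times a scalar of modulus at least $\exp(-Ct^C)=n^{-o(1)}$.

Take $N=\lceil t^2\rceil$. The projection of $F_c$ onto $\mathcal V_N$ is within $C/t$ of $F_c$, since $\|F_c\|_{H^1}\le Ct$. Because $KL=I$, this projection is the image of $\mathcal KF_c$ under a tensor product of operators with norm at most $CN^b$. Tensor products of operators do not increase ranks. Therefore
$$C^{-1}t^{-2b}\le\|\mathcal KF_c\|\le C,\qquad C^{-1}t^{-2b}\{r_\ell(F_c)-C/t\}\le r_\ell(\mathcal KF_c)\le Cr_\ell(F_c).$$
Multiplication by $e^{\mathrm itm}$ preserves $r_\ell$. So $r_\ell(F_0)=r_\ell(p)$, and $\kappa(\mathcal KF_0)$ decays faster than any power of $t$.

Now let $|c|\ge t^{-1/4}$. By (A5), $c^\top g/|c|$ is not additive. Hence some mixed derivative $\partial_j\partial_k$ of it, with $j\ne k$, is bounded away from zero on a small box. By compactness of the unit sphere, finitely many boxes suffice. Let $0\le\zeta\le1$ be a nonzero smooth product cutoff supported in the relevant box.

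We use the following bound of Hörmander (1973). If $\partial_1\partial_2\varphi\ne0$ on the support of $a\in C_c^\infty(\mathbb R^2)$, the operator with kernel $ae^{\mathrm ix\varphi}$ has norm $O(x^{-1/2})$ on $L^2(\mathbb R)$, uniformly over compact smooth families of $(a,\varphi)$.

Apply it in $(z_j,z_k)$ and integrate over the other variables. As a kernel in $(z_j,z_{-j})$, the function $\zeta e^{\mathrm itc^\top g}p$ has squared operator norm $O(t^{-3/4})$. Its Hilbert–Schmidt norm is $\|\zeta p\|_2$. Hence
$$r_\ell(F_c)^2\ge\|\zeta p\|_2^2-C\ell t^{-3/4},$$
and $\kappa(\mathcal KF_c)\ge C^{-1}t^{-2b}$ for large $n$.

Finally, a grid of mesh $n^{-1/(q+2)}$ and a second moment bound give $\sup_\vartheta\|\Psi_n-\mathrm E\Psi_n\|=O_p(tn^{-1/(q+2)})$. The function $r_\ell$ is Lipschitz, and $\kappa$ is scale invariant. So $\kappa(\Psi_n(\vartheta))=\kappa(\mathcal KF_c)+o_p(t^{-2b})$ uniformly in $\vartheta$. Thus $|\bar\theta-\theta|<t^{-1/4}$ with probability tending to one. $\square$

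*Proof of Lemma* 5. Let $\ell_N=\lfloor N/(2d)\rfloor$. For each $j$, take a best approximation $\sum_{k\le\ell_N}u_{jk}(z_j)h_{jk}(z_{-j})$ of $p$ in $L^2$. Let $\mathcal W_N$ consist of the $\psi\in\mathcal V_N$ such that $\int\psi h_{jk}\,dz_{-j}\equiv0$ for all $j$ and $k$. There are at most $dN\ell_N$ linear constraints, so $\dim\mathcal W_N\ge N^d/2$. With $\epsilon_N=r_{\ell_N}(p)^{1/2}+e^{-N}$, define
$$\mathcal N_p=\Big\{f\in C^\infty:\ \sup_N\ \sup_{\psi\in\mathcal W_N,\|\psi\|_2\le1}\epsilon_N^{-1}\Big|\int f\psi p\Big|<\infty\Big\}.$$

Suppose that $G(\vartheta,\tau)=0$. Testing with a positive $a$ shows that $\lambda$ agrees almost everywhere near zero with a continuous function. Let $t\to0$ and take real parts. This gives
$$\int(\theta-\vartheta)^\top g\,\psi p=\sum_j\int(B_j\psi)p$$
for smooth $\psi$, where a multiple of the identity has been absorbed in $B_1$. For $\psi\in\mathcal W_N$, the function $B_j\psi$ is orthogonal to the $j$th approximation of $p$. So the right side is at most $CN^br_{\ell_N}(p)\|\psi\|_2\le C'\epsilon_N\|\psi\|_2$ in absolute value. Hence $(\theta-\vartheta)^\top g\in\mathcal N_p$.

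It remains to show that the codimension is infinite. Let $\mathcal E$ be a finite-dimensional subspace of $C^\infty$. For large $N$, choose a unit vector $\psi_N\in\mathcal W_N$ orthogonal to $p\mathcal E$. The functionals $f\mapsto\epsilon_N^{-1}\int f\psi_Np$ are pointwise bounded on $\mathcal N_p+\mathcal E$. They are not equicontinuous on $C^\infty$: their values at $\psi_N$ outgrow every power of $N$, while each $C^k$ norm of $\psi_N$ grows polynomially. By the Banach–Steinhaus theorem, $\mathcal N_p+\mathcal E\ne C^\infty$. $\square$
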